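\documentclass[aip,amsmath,amssymb,preprint]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Minimal dimension of neural mass models for heterogeneous populations of quadratic integrate-and-fire neurons subject to alpha-stable white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many ordinary differential equations are needed to reproduce the firing rate and the mean voltage of an infinite population of quadratic integrate-and-fire neurons subject to symmetric $\alpha$-stable white noise. The population has a Cauchy distribution of excitabilities of nonzero width, starts from a time-independent state, and is driven by an arbitrary current from a fixed bounded range. The error $\delta$ is the largest one over all such currents and all times. For Cauchy noise, two equations are known to be exact. We prove that, as $\delta\to0$, the minimal number of equations is of order $\ln(1/\delta)$ for Gaussian noise and of order $\ln^2(1/\delta)$ for every noninteger $\alpha\in(0,2)$. The noise need not be weak. The upper bounds are attained by explicit models, and the lower bounds hold for all locally Lipschitz nonlinear models. For noninteger $\alpha$, the bounds stay uniform as the noise amplitude $\sigma$ tends to zero: no model of fixed dimension has error $o(\sigma^\alpha)$, although a fixed dimension suffices to make the error any prescribed fraction of $\sigma^\alpha$. The proofs rest on a rotation of the wave number into the complex plane, which makes the equation for the characteristic function parabolic.
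\end{abstract}

\maketitle

\begin{quotation}
A neural mass model replaces a large population of spiking neurons with a few differential equations. For quadratic integrate-and-fire neurons with Cauchy heterogeneity and Cauchy noise this replacement is exact, and for weak Gaussian noise it is done with pseudocumulants. For the other stable noises, attempts to extend pseudocumulants have failed. It has been unclear whether the fault lies with the method or with the population. We answer this question by finding the order of the smallest number of equations that gives a prescribed accuracy for all bounded currents. A fractional noise does require more variables, however they are chosen, but only about the square of the number required by a Gaussian noise. We write down equations of this optimal order in closed form.
\end{quotation}

\section{Introduction}
The Ott--Antonsen theory~\cite{OA} and the equations of Montbri\'o, Paz\'o, and Roxin (MPR)~\cite{MPR} reduce a population of quadratic integrate-and-fire neurons (QIFs) with Cauchy heterogeneity to two variables, the firing rate and the mean voltage. The reduction survives the addition of Cauchy noise.~\cite{TP,PCP,CM} This fact was recently applied to networks with heavy-tailed synaptic weights.~\cite{TZCL} For Gaussian noise one truncates chains of circular cumulants~\cite{TGKP} or pseudocumulants.~\cite{GVT} Circular cumulants have also been employed for shot noise~\cite{AG} and for stable noise additive in the phase.~\cite{DTG} Such truncations rely on the smallness of the discarded elements.

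Goldobin, Permyakova, and Klimenko~\cite{GPK} asked for a low dimensional description of QIFs subject to a general symmetric $\alpha$-stable noise of amplitude $\sigma$. They derived the equation for the characteristic function and found its time-independent solution to first order in $\sigma^\alpha$. For $\alpha=1/2$ and $3/2$, they showed that truncated series in fractional powers miss this first-order correction. They suggested that neither pseudocumulants nor their modifications work unless $\alpha=1$ or $2$. Two questions remained. Can some other choice of variables succeed? And are the integer values of $\alpha$ distinguished by the dynamics itself?

In this paper we answer both questions for populations with Cauchy heterogeneity of nonzero width, driven from a time-independent state by currents from a bounded range. Let $d(\delta)$ be the least dimension of a model that follows the firing rate and the mean voltage with error at most $\delta$, for all these currents and all times. We prove that, for fixed $\sigma>0$ and $\delta\to0$,
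\begin{equation}
d(\delta)\asymp
\begin{cases}
1, & \alpha=1,\\
\ln(1/\delta), & \alpha=2,\\
\ln^2(1/\delta), & \alpha\in(0,1)\cup(1,2).
\end{cases}
\label{law}
\end{equation}
Here $\asymp$ means equality up to bounded positive factors. The first line is the known exact reduction. We are not aware of earlier proofs of either bound in the other two lines.

Several of our tools are classical. Complex dilation comes from the spectral theory of Schr\"odinger operators.~\cite{AC} Geometrically spaced poles and root-exponential errors go back to the rational approximation of $|x|$ and $x^\alpha$.~\cite{Newman,Stahl} The Borsuk--Ulam theorem is the standard source of lower bounds in nonlinear approximation~\cite{DHM} and has been used for reduced-order models.~\cite{FMZ} For linear systems, the map from past inputs to future outputs is known to control the accuracy of reduction.~\cite{UG} What is specific to QIFs is that one dilation makes the problem coercive for all bounded currents at once, and that two exact identities isolate the part of the response caused by the noise.

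The paper is organized as follows. In Sec.~\ref{sec:form}, we formulate the problem and the results. In Sec.~\ref{sec:rot}, we continue the characteristic function to complex wave numbers. Noninteger $\alpha$ is treated in Sec.~\ref{sec:frac}, Gaussian noise in Sec.~\ref{sec:gauss}, and the recurrent network in Sec.~\ref{sec:net}. Sections~\ref{sec:disc} and \ref{sec:conc} contain the discussion and conclusions. Four technical steps are carried out in the appendices.

\section{Mathematical preliminaries and formulation of the problem}
\label{sec:form}

\subsection{Populations of quadratic integrate-and-fire neurons}
Consider the neurons
\[
\dot V_j=V_j^2+\eta_j+I(t)+\sigma\xi_j(t),
\]
which are reset from $+\infty$ to $-\infty$. The $\xi_j$ are independent normalized symmetric $\alpha$-stable white noises, $0<\alpha\le2$. The $\eta_j$ have a Cauchy distribution of half-width $\Delta>0$, whose median is absorbed in $I$. Put $\eps=\sigma^\alpha$. In the thermodynamic limit, $F(k,t)=\langle e^{ikV}\rangle$ obeys~\cite{GPK}
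\begin{equation}
\partial_tF=\mathcal LF\equiv-ikF''-\big[(\Delta-iI)k+\eps k^\alpha\big]F,\qquad k>0,\qquad F(0,t)=1.
\label{F}
\end{equation}
We take Eq.~(\ref{F}) as the definition of the macroscopic dynamics. The firing rate $r$ and the mean voltage $v$ are given by $W\equiv\pi r-iv=-F'(+0,t)$. We understand this derivative as
\begin{equation}
W(t)=\lim_{P\to+\infty}P^2\int_0^\infty\big[1-F(k,t)\big]e^{-Pk}\,\dd k,
\label{W}
\end{equation}
which agrees with the ordinary derivative whenever the latter exists.

Fix $I_*\in\mathbb R$ and $M>0$. A real measurable current is called \emph{admissible} if $|I(t)-I_*|\le M$ for all $t$ and $I(t)=I_*$ for $t<0$.

We use the Hilbert spaces $H$ and $X\subset H_0^1(0,\infty)$ with the norms
\[
\|g\|_H^2=\int_0^\infty|g|^2\,\frac{\dd x}{x},\qquad
\|g\|_X^2=\int_0^\infty\Big[|g'|^2+(1+\eps x^{\alpha-1})|g|^2\Big]\dd x .
\]
A norm without a subscript is that of $L^2$. Hardy's inequality $\|g/x\|\le2\|g'\|$ gives $\|g\|_H\le\|g\|_X$. The dual $X'$ is taken with respect to the scalar product of $H$.

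By the solution of Eq.~(\ref{F}) we mean the one that is time-independent for $t\le0$ and satisfies $F-e^{-k}\in L^2_{\rm loc}(\mathbb R;X)$. Its existence and uniqueness, and the existence of the limit~(\ref{W}), are proved in Sec.~\ref{sec:rot} and Appendix~\ref{app:real}. Without noise, $F=e^{-Uk}$, where $U$ solves the MPR equation
\begin{equation}
\dot U=\Delta-iI+iU^2,\qquad U|_{t\le0}=U_*\equiv\sqrt{I_*+i\Delta}\,.
\label{U}
\end{equation}
Roots and powers take their principal values.

\subsection{Neural mass models and their error}
A \emph{model of dimension $d$} is a system
\begin{equation}
\dot{\mathbf Y}=\mathbf G(\mathbf Y,I(t)),\qquad \mathbf Y(0)=\mathbf Y_0,\qquad \widetilde W=R(\mathbf Y,I(t))
\label{model}
\end{equation}
in an open subset of $\mathbb R^d$. We require only that $\mathbf G$ be locally Lipschitz and that the solution exist for all $t\ge0$ and all admissible currents. The function $R$ is arbitrary. All of $\mathbf G$, $R$, and $\mathbf Y_0$ may depend on the parameters, including $\sigma$, in any way. The \emph{error} of a model is $\sup_I\sup_{t\ge0}|W(t)-\widetilde W(t)|$, where $I$ runs over the admissible currents. Let $E_d$ be the infimum of the errors of all models of dimension $d$.

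We fix an arbitrary $\eps_0>0$ and assume $0<\eps\le\eps_0$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\alpha,\Delta,I_*,M,\eps_0$.

\subsection{Main results}
\begin{theorem}\label{th1}
Let $\Delta>0$ and $d\ge2$.

\noindent(a) If $\alpha=1$, then $E_d=0$.

\noindent(b) If $\alpha=2$, then $e^{-Cd}\le E_d\le Ce^{-cd}$, with constants that also depend on $\sigma$.

\noindent(c) If $\alpha\in(0,1)\cup(1,2)$, then
\[
\sigma^\alpha e^{-C\sqrt d}\le E_d\le C\sigma^\alpha e^{-c\sqrt d}.
\]
The lower bound in (c) holds even if the model is required to reproduce only the firing rate.
\end{theorem}

Part (a) is known:~\cite{PCP,CM} one replaces $\Delta$ with $\Delta+\sigma$ in Eq.~(\ref{U}). Theorem~\ref{th1} implies Eq.~(\ref{law}).

To describe the model that attains the upper bound in (c), let $\theta$ be the largest angle such that
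\begin{equation}
0<\theta\le\pi/16,\qquad (|I_*|+2M)\tan2\theta\le\Delta/2 .
\label{theta}
\end{equation}
Put $w_j=e^{i\theta+j/\sqrt N}$ for $j=1,\dots,N$. We supplement Eq.~(\ref{U}) with $N$ equations that are linear in the complex amplitudes $A_l$:
\begin{equation}
\sum_{l=1}^N\frac{\dot A_l}{(w_j+w_l)^2}
=\sum_{l=1}^N\left[\frac{2i(w_jw_l+I+i\Delta)}{(w_j+w_l)^3}-\frac{\sigma^\alpha\,\Gamma(2+\alpha)}{(w_j+w_l)^{2+\alpha}}\right]A_l
+\frac{\Gamma(1+\alpha)}{(w_j+U)^{1+\alpha}}\,.
\label{A}
\end{equation}
They start from their time-independent solution for $I=I_*$. The output is
\begin{equation}
\widetilde W=U+\sigma^\alpha\sum_{l=1}^N\frac{A_l}{(1+w_l/P)^2},\qquad P=e^{i\theta+\beta\sqrt N}.
\label{out}
\end{equation}

\begin{theorem}\label{th2}
Let $\Delta>0$ and $0<\alpha\le2$. There is $\beta>0$, independent of $N$ and of $\eps\le\eps_0$, such that Eqs.~(\ref{U}), (\ref{A}), and (\ref{out}) define a model of dimension $2N+2$ with error at most $C\sigma^\alpha e^{-c\sqrt N}$.
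\end{theorem}

\section{Characteristic function for complex wave numbers}
\label{sec:rot}
In this section we also allow complex currents with $|\re I-I_*|\le2M$ and $|\im I|\le\Delta/4$, equal to $I_*$ for $t<0$. All bounds are uniform in the current and in $t$. By Eq.~(\ref{theta}),
\begin{equation}
\re\big[(\Delta-iI)e^{-i\vartheta}\big]\ge\tfrac14\Delta\cos\vartheta\qquad\text{for }0\le\vartheta\le2\theta .
\label{pos}
\end{equation}
We work in the sector $\Sigma=\{k\ne0:\,-2\theta<\arg k<0\}$. Its bisector is the ray through $z_0=e^{-i\theta}$.

\subsection{The noise-free solution}
\begin{lemma}\label{lemU}
One has $|U|\le C$ and $\re(e^{-i\vartheta}U)\ge c$ for $0\le\vartheta\le2\theta$.
\end{lemma}

\noindent\emph{Proof.} The variable $Z=e^{-2i\theta}U$ obeys $\dot Z=b_1-b_2Z^2$, where $b_1=e^{-2i\theta}(\Delta-iI)$ and $b_2=-ie^{2i\theta}$. Both coefficients are bounded and have real parts at least $c$. For $h=\re Z/(1+|Z|^2)$, direct differentiation gives
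\[
\dot h=\frac{\re b_1+|Z|^2\re b_2}{1+|Z|^2}-2h\,\frac{\re(b_1\bar Z+b_2Z)}{1+|Z|^2}\ge c-C|h| .
\]
Since $h(0)>0$, we get $h\ge c$ for all times. Thus $|Z|\le C$ and $\re Z\ge c$. Next, $\frac{\dd}{\dd t}\re U\ge\frac34\Delta-C|\re U|$, so $\re U\ge c$. For the intermediate angles, $e^{-i\vartheta}$ is a positive combination of $1$ and $e^{-2i\theta}$. $\square$

\subsection{Coercivity on a rotated ray}
We substitute $F=e^{-Uk}-\eps f$ into Eq.~(\ref{F}) and find
\begin{equation}
\partial_tf=\mathcal Lf+k^\alpha e^{-Uk},\qquad f(0,t)=0 .
\label{f}
\end{equation}
On the ray $k=zx$, with $z\in\Sigma$ and $x>0$, the operator $-\mathcal L$ corresponds in $H$ to the form
\[
a_z(t;g,\phi)=\int_0^\infty\Big\{-\frac iz\,g'\bar\phi'+\big[(\Delta-iI)z+\eps z^\alpha x^{\alpha-1}\big]g\bar\phi\Big\}\dd x .
\]
For $z=e^{-i\vartheta}$, the first coefficient has real part $\sin\vartheta>0$, and $\re z^\alpha\ge\cos(\pi/4)$. Together with Eq.~(\ref{pos}), this yields
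\begin{equation}
|a_z(t;g,\phi)|\le C\|g\|_X\|\phi\|_X,\qquad \re a_z(t;g,g)\ge c\|g\|_X^2,
\label{coer}
\end{equation}
uniformly for $z$ in compact subsets of $\Sigma$. On the real axis the second inequality fails.

We recall Lions' theorem.~\cite{LM} If a form is measurable in $t$ and satisfies~(\ref{coer}), and $S\in L^2_{\rm loc}(X')$, then the problem
\[
\langle\dot g,\phi\rangle+a_z(t;g,\phi)=\langle S,\phi\rangle\qquad\text{for all }\phi\in X
\]
has a unique solution in $L^2_{\rm loc}(X)\cap C(H)$ for each initial value in $H$, and one may take $\phi=g$. Hence $\frac{\dd}{\dd t}\|g\|_H^2+c\|g\|_X^2\le C\|S\|_{X'}^2$. Since $\|g\|_H\le\|g\|_X$, initial values are forgotten exponentially fast. Sending the initial time to $-\infty$, we obtain exactly one solution bounded in $H$ for $t\in\mathbb R$, provided the right-hand side below is finite, and
\begin{equation}
\sup_t\Big(\|g(t)\|_H^2+\int_t^{t+1}\|g\|_X^2\,\dd s\Big)\le C\sup_t\int_t^{t+1}\|S\|_{X'}^2\,\dd s .
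\label{en}
\end{equation}
This solution is time-independent for $t\le0$ if the data are. The same statements hold, with the same constant, for the Galerkin problem in any finite dimensional subspace of $X$.

\subsection{Analyticity and the macroscopic observables}
Put $\gamma=\alpha/3$.

\begin{lemma}\label{lemf}
Equation~(\ref{f}) has a solution that is holomorphic in $k\in\Sigma$ and is the bounded solution on every ray. There is a function $\omega(t)$ such that, in each closed subsector of $\Sigma$ and with constants depending on the subsector,
\begin{equation}
|f-\omega k|\le C|k|^{1+\gamma},\qquad |f|\le C|k|e^{-c|k|},\qquad |kf''|+|\partial_tf|\le C|k|^\gamma e^{-c|k|}.
\label{reg}
\end{equation}
Moreover, $|\omega|\le C$ and $|\omega(t)-\omega(t')|\le C|t-t'|^\gamma$. If the current is an affine function of a complex parameter $\zeta$, then $U$, $f$, and $\omega$ are holomorphic in $\zeta$.
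\end{lemma}

The proof consists of three steps.

\paragraph{Analyticity and decay.}
Let $g_z$ be the bounded solution for the source $S=(zx)^\alpha e^{-Uzx}$. By Lemma~\ref{lemU}, this source is bounded in $H$. The form and the source are holomorphic in $(z,\zeta)$. By estimate~(\ref{en}) and a Neumann series, so is $g_z$. Uniqueness gives $g_{\rho z}(x)=g_z(\rho x)$ for $\rho>0$. Therefore $g_z(x,t)=f(zx,t)$ for a single function $f$. It satisfies the Cauchy--Riemann equations in the sense of distributions, so it is holomorphic.

The form $a_z(t;e^{-bx}g,e^{bx}\phi)$ differs from $a_z(t;g,\phi)$ by $O(b)\|g\|_X\|\phi\|_X$. For a small $b>0$ it still satisfies~(\ref{coer}), and $e^{bx}S$ is still bounded in $H$. By uniqueness, the bounded solution of this modified problem is $e^{bx}g_z$. Thus $\|e^{bx}g_z\|_H\le C$. The mean value property on discs of radius $c|k|$ now gives $|f|\le Ce^{-c|k|}$ in closed subsectors. In particular, $|F|\le C$ there.

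\paragraph{An exact formula for the Laplace transform.}
Write $\hat g(p,t)=\int g(k,t)e^{-pk}\dd k$, with integration along a ray $k=zx$, $|z|=1$. Suppose that on this ray
\begin{equation}
\partial_tg=-ikg''-(\Delta-iI)kg+k^\alpha\Psi
\label{gen}
\end{equation}
in the sense of Lions' theorem. For $g=f$, this holds with $\Psi=F$. Given $t$ and $P$, define for $s\le t$
\[
\ddot y+(I(s)+i\Delta)y=0,\qquad y(t)=\varsigma\equiv i/P,\qquad \dot y(t)=-1,\qquad p(s)=-i\dot y/y .
\]
Then $p(t)=P$ and $\dot p=-(\Delta-iI)-ip^2$. We multiply Eq.~(\ref{gen}) by $e^{-p(s)k}$ and integrate by parts, which gives
\[
\frac{\dd}{\dd s}\hat g(p(s),s)=2ip\,\hat g+\int k^\alpha\Psi e^{-pk}\dd k .
\]
Since $2ip=2\dot y/y$, it follows that
\begin{equation}
P^2\hat g(P,t)=-\frac{\hat g(p(s_0),s_0)}{y(s_0)^2}-\int_{s_0}^t\frac{\dd s}{y(s)^2}\int k^\alpha\Psi(k,s)\,e^{-p(s)k}\,\dd k,
\label{duh}
\end{equation}
as long as $y\ne0$ and $\re(pz)>0$ on $[s_0,t]$.

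Let $P$ lie in a closed subsector of $|\arg P-\theta|<\pi/2+\theta$. One can choose $z$ in a fixed closed subsector of $\Sigma$ so that $\re(Pz)\ge c|P|$. Put $\ell=t-s+\varsigma$. Both terms of $\ell/(iz)=(t-s)/(iz)+1/(Pz)$ have arguments of modulus at most $\pi/2-c$. Hence $|\ell|\asymp t-s+|\varsigma|$. If $t-s$ and $|\varsigma|$ do not exceed a small constant $\tau_0$, the equation for $y$ gives
\begin{equation}
y=\ell\,\big[1+O(|\ell|^2)\big],\qquad p=\frac i\ell\big[1+O(|\ell|^2)\big],\qquad \re(pz)\ge\frac c{|\ell|}\,.
\label{yp}
\end{equation}
So Eq.~(\ref{duh}) applies for $t-s_0\le\tau_0$. Also $\partial_\varsigma y=O(1)$ and, by the constancy of the Wronskian, $\partial_\varsigma p=-i/y^2$.

\paragraph{Behavior at $k=0$.}
Take $g=f$ and $s_0=t-\tau_0$. Since $f$ and $F$ are bounded, the $\varsigma$-derivative of the right-hand side of Eq.~(\ref{duh}) is bounded by
\[
C+C\int_{s_0}^t|\ell|^{\alpha-2}\dd s\le C|\varsigma|^{\gamma-1}.
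\]
Let $\omega(t)$ be the value of that right-hand side at $\varsigma=0$. It is bounded and does not depend on the ray. Integration in $\varsigma$ gives
\begin{equation}
|P^2\hat f(P,t)-\omega(t)|\le C|P|^{-\gamma}.
\label{abel}
\end{equation}
For $|P|\le1/\tau_0$ this inequality holds because $\hat f$ is bounded. As a uniform limit, $\omega$ is holomorphic in $\zeta$.

The Laplace transform of $f-\omega k$ is therefore $O(|P|^{-2-\gamma})$ in every closed subsector of $|\arg P-\theta|<\pi/2+\theta$. We invert it along two rays joined by an arc of radius $1/|k|$ and obtain the first bound in~(\ref{reg}). The other two follow from the exponential decay, Cauchy's estimates, and Eq.~(\ref{f}). Finally, the first and third bounds at $|k|=|t-t'|$ give the H\"older estimate for $\omega$. $\square$

In Appendix~\ref{app:real} we show that, for admissible currents, the boundary value of $f$ on the real axis yields the unique solution of Eq.~(\ref{F}), with the same Laplace transform. By Eqs.~(\ref{W}) and (\ref{abel}),
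\begin{equation}
W=U+\eps\,\omega .
\label{Wom}
\end{equation}
For complex currents we use Eq.~(\ref{Wom}) as the definition of $W$.

\section{Noninteger $\alpha$}
\label{sec:frac}

\subsection{Construction of the model}
Here we prove Theorem~\ref{th2}. Let $g(x,t)=f(z_0x,t)$ and $\lambda_j=e^{j/\sqrt N}$. Let $\mathcal V_N$ be the span of the functions $xe^{-\lambda_jx}$, $1\le j\le N$. In Appendix~\ref{app:exp}, we deduce from~(\ref{reg}) that there is a time-independent linear map $\Pi$ into $\mathcal V_N$ with
\begin{equation}
\|g-\Pi g\|_X+\|\dot g-\Pi\dot g\|_{X'}\le Ce^{-c\sqrt N}.
\label{appr}
\end{equation}

Let $g_N$ be the bounded Galerkin solution in $\mathcal V_N$. Write $g_N(x)=f_N(z_0x)$, where $f_N=k\sum_lA_le^{-w_lk}$. The Galerkin conditions say that Eq.~(\ref{f}) holds for $f_N$ after integration against each $e^{-w_jk}\dd k$. We use
\[
\int k^\nu e^{-wk}\dd k=\frac{\Gamma(1+\nu)}{w^{1+\nu}},\qquad
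\int k\,(ke^{-w_lk})''e^{-w_jk}\dd k=-\frac{2w_jw_l}{(w_j+w_l)^3}
\]
and obtain exactly Eq.~(\ref{A}). The matrix on its left-hand side is a nonzero multiple of a Gram matrix, so it is invertible. The time-independent solution is unique by coercivity.

The difference $h=g_N-\Pi g$ satisfies
\[
\langle\dot h,\phi\rangle+a_{z_0}(t;h,\phi)=\langle\dot g-\Pi\dot g,\phi\rangle+a_{z_0}(t;g-\Pi g,\phi),\qquad\phi\in\mathcal V_N .
\]
By~(\ref{en}) and (\ref{appr}), $\sup_t\|g_N-g\|_H\le Ce^{-c_1\sqrt N}$ with some $c_1>0$. For $\arg P=\theta$, the Cauchy--Schwarz inequality and Eq.~(\ref{abel}) give
\begin{equation}
|P^2\hat f_N(P,t)-\omega(t)|\le\tfrac12|P|\,\|g_N-g\|_H+C|P|^{-\gamma}.
\label{read}
\end{equation}
The output~(\ref{out}) equals $U+\eps P^2\hat f_N(P,t)$. The choice $\beta=c_1/2$ proves Theorem~\ref{th2}.

The upper bound in Theorem~\ref{th1}(c) follows. For $d=2,3$ one takes $\widetilde W=U$.

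\subsection{Linear response and the error of nonlinear models}
This subsection applies to all $\alpha$. For a real bounded $u$ supported in $[0,\tau]$, consider the current $I_*+\zeta u$. A superscript $(1)$ denotes the derivative with respect to $\zeta$ at $\zeta=0$. It is linear in $u$.

\begin{lemma}\label{lemBU}
Let $0<\mu\le1$. Suppose that
\[
\sup_{t>\tau}|W^{(1)}(t)|\ge\eps\mu\|u\|_\infty
\]
on a real linear space of such $u$ of dimension $d+5$. Then $E_d\ge c\,\eps\mu^{3/2}$. If the assumption holds for $\re W^{(1)}$, the conclusion holds for the error in $\re W$.
\end{lemma}

\noindent\emph{Proof.} We pass to a subspace of dimension $d+3$ on which $U^{(1)}(\tau)=0$. There $W^{(1)}=\eps\omega^{(1)}$ for $t>\tau$. For $\|u\|_\infty=1$, the function $\omega$ is holomorphic and bounded in a disc $|\zeta|<c$. Hence, for small $\zeta>0$,
\[
|\omega_\zeta-\omega_{-\zeta}-2\zeta\omega^{(1)}|\le C\zeta^3 .
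\]
Fix $\zeta=c\sqrt\mu$, with $c$ so small that $\zeta\le M$ and $C\zeta^2\le\mu$.

Take any model~(\ref{model}). The map $u\mapsto(\mathbf Y(\tau),U(\tau))$ is continuous from the sphere $\|u\|_\infty=1$, which has dimension $d+2$, into $\mathbb R^{d+2}$. By the Borsuk--Ulam theorem, it takes equal values at some pair $\pm u$. After time $\tau$ the two currents coincide. So the model gives the same output for both, and $U$ is the same for both. The true outputs differ by $\eps(\omega_\zeta-\omega_{-\zeta})$, whose supremum over $t>\tau$ is at least $\eps\zeta\mu$ in modulus. For one of the two currents the model errs by at least half of this. The argument for real parts is identical. $\square$

\subsection{The response caused by the noise}
Let $\mathcal L_*$ be the operator $\mathcal L$ for $I=I_*$, and let $F_*$ be the time-independent solution. Differentiating $\mathcal L_*F_*=0$ and using $\Delta-iI_*=-iU_*^2$, one finds
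\begin{equation}
\mathcal L_*(kF_*)=-2ikF_*',\qquad
\mathcal L_*(kF_*')=-2iU_*^2\,kF_*+(1+\alpha)\,\eps k^\alpha F_* .
\label{id}
\end{equation}
On the ray $k=z_0x$, both $kF_*$ and $kF_*'$ belong to $X$ by Lemma~\ref{lemf}. The linear response obeys
\begin{equation}
\partial_tF^{(1)}=\mathcal L_*F^{(1)}+iu\,kF_* .
\label{lin}
\end{equation}

We choose pulses that leave no linear trace in a noise-free population. For a real $\chi\in C_c^\infty(0,\tau)$, put
\[
b=\ddot\chi+4\overline{U}_*^{\,2}\chi,\qquad
u=\tfrac12(\ddot b+4U_*^2b)=\tfrac12\,\partial_t^4\chi+4I_*\ddot\chi+8|U_*|^4\chi .
\]
This $u$ is real. By Eqs.~(\ref{id}) and (\ref{lin}),
\[
F^{(1)}=\tfrac i2\dot b\,kF_*+b\,kF_*'+\eps h,\qquad
\partial_th=\mathcal L_*h+(1+\alpha)\,b\,k^\alpha F_*,\qquad h|_{t\le0}=0 .
\]
For $t>\tau$ only $\eps h$ remains. The limit in Eq.~(\ref{abel}) is uniform in $\zeta$, so $W^{(1)}=-\eps\lim_{P\to\infty}P^2\hat h(P,t)$ for such $t$. The energy inequality gives $\|h\|_H\le C\tau\|b\|_\infty$.

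Let $\tau<t\le2\tau\le\tau_0$. We apply Eq.~(\ref{duh}) to $h$, with $s_0=0$ and $\Psi=(1+\alpha)bF_*-\eps h$, and let $P\to\infty$ along $\arg P=\theta$. By Cauchy--Schwarz and~(\ref{yp}), the term $\eps h$ contributes at most $C\|h\|_H|\ell|^{\alpha-1}$ to the integrand in $s$. In the other term we use $F_*=1+O(|k|)$. Dominated convergence yields
\[
W^{(1)}(t)=\eps\,\Gamma(2+\alpha)\,i^{-1-\alpha}\int_0^\tau b(s)(t-s)^{\alpha-1}\dd s+O\big(\eps\tau^{1+\alpha}\|b\|_\infty\big).
\]

Now take $\chi(s)=\tau^4\varphi(1-s/\tau)$ with $\varphi\in C_c^\infty(0,1)$. Then $\|u\|_\infty\le C\|\varphi\|_{C^4}$ and $\|b\|_\infty\le C\tau^2\|\varphi\|_{C^4}$. Two integrations by parts give, for $0<x\le1$,
\begin{equation}
\re W^{(1)}(\tau+\tau x)=-\eps\tau^{2+\alpha}\Big[\varkappa_\alpha\,\mathcal T\varphi(x)+O\big(\tau\|\varphi\|_{C^4}\big)\Big],
\label{resp}
\end{equation}
where
\begin{equation}
\mathcal T\varphi(x)=\int_0^1\frac{\varphi(x')\,\dd x'}{(x+x')^{3-\alpha}},\qquad
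\varkappa_\alpha=(\alpha-1)(\alpha-2)\,\Gamma(2+\alpha)\sin\frac{\pi\alpha}2 .
\label{kappa}
\end{equation}

\subsection{The lower bound}
For noninteger $\alpha$, one has $\varkappa_\alpha\ne0$. In Appendix~\ref{app:ker} we construct, for each $n$, a real $n$-dimensional subspace of $C_c^\infty(0,1)$ on which
\begin{equation}
\sup_{0<x\le1}|\mathcal T\varphi(x)|\ge e^{-C_1\sqrt n}\,\|\varphi\|_{C^4}.
\label{hank}
\end{equation}
Take $n=d+5$ and $\tau=c\,e^{-C_1\sqrt n}$. For a small $c$, the remainder in Eq.~(\ref{resp}) is at most half the supremum of the main term. The map $\varphi\mapsto u$ is injective. Thus Lemma~\ref{lemBU} applies to $\re W^{(1)}$ with $\mu=c\,e^{-(3+\alpha)C_1\sqrt n}$. No constant depends on $\eps$, and Theorem~\ref{th1}(c) is proved.

\section{Gaussian noise}
\label{sec:gauss}
In this section and in Appendix~\ref{app:airy}, $\alpha=2$ and the constants may depend on $\eps$.

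\subsection{Construction of the model}
It suffices to consider large $N$. Put $\lambda=N^{1/3}$ and $g(x,t)=F(z_0x,t)-e^{-\lambda x}$. Then $\|g\|_H\le CN$. We expand $g$ in the orthonormal basis
\[
\phi_n=2\lambda n^{-1/2}\,x\,e^{-\lambda x}L^{(1)}_{n-1}(2\lambda x),\qquad n\ge1,
\]
of $H$, where $L^{(1)}_n$ are Laguerre polynomials. The Laguerre equation and recurrence read
\[
-x\phi_n''+\lambda^2x\phi_n=2\lambda n\phi_n,\qquad
2\lambda x\phi_n=2n\phi_n-\sqrt{n(n+1)}\,\phi_{n+1}-\sqrt{n(n-1)}\,\phi_{n-1}.
\]
Hence $\mathcal L$ has a five-diagonal matrix. Its entries with indices at most $N+2$ are $O(\lambda N+N^2/\lambda^2)=O(N^{4/3})$. The source $\mathcal Le^{-\lambda x}$ in the equation for $g$ lies in the span of $\phi_1$ and $\phi_2$. Our model is the Galerkin truncation to $\phi_1,\dots,\phi_N$, started from its time-independent state. It has dimension $2N$.

Let $g_{>m}$ be the part of $g$ with indices $n>m$, and let $N/2\le m\le N$. Since $x\ge\lambda^2-\lambda^4/(4x)$,
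\[
\re a_{z_0}(t;g_{>m},g_{>m})\ge c\int_0^\infty\big(|g_{>m}'|^2+x|g_{>m}|^2\big)\dd x
\ge c\Big(2\lambda m-\frac{\lambda^4}4\Big)\|g_{>m}\|_H^2 .
\]
The last bracket is at least $\frac34N^{4/3}$. Only the modes $m-1$ and $m$ force $g_{>m}$. Testing the equation with $g_{>m}$, we therefore get
\[
\frac{\dd}{\dd t}\|g_{>m}\|_H^2+cN^{4/3}\|g_{>m}\|_H^2\le CN^{4/3}\big(\|g_{>m-2}\|_H^2-\|g_{>m}\|_H^2\big).
\]
For $T_m=\int_{-\infty}^te^{s-t}\|g_{>m}(s)\|_H^2\,\dd s$, this gives
\[
\|g_{>m}(t)\|_H^2+(cN^{4/3}-1)\,T_m\le CN^{4/3}(T_{m-2}-T_m).
\]
Thus $T_m\le(1-c)T_{m-2}$. After about $N/4$ iterations we obtain $\sup_t\|g_{>N}\|_H\le Ce^{-cN}$.

The first $N$ modes of $g$ satisfy the Galerkin equations up to a source of norm at most $CN^{4/3}\|g_{>N}\|_H$. By~(\ref{en}), the Galerkin solution obeys $\sup_t\|g_N-g\|_H\le Ce^{-cN}$. We define the output by
\[
\widetilde W=P^2z_0\int_0^\infty\big(1-e^{-\lambda x}-g_N\big)e^{-|P|x}\dd x,\qquad P=e^{i\theta+\beta N}.
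\]
As in~(\ref{read}), its error is at most $C|P|e^{-cN}+C|P|^{-\gamma}$. A small $\beta>0$ gives the upper bound in Theorem~\ref{th1}(b).

\subsection{The lower bound}
For $\alpha=2$, the coefficient~(\ref{kappa}) vanishes, and one has to use all orders of the short-time response. This is possible because $F_*$ is an Airy function. In Appendix~\ref{app:airy} we construct, for every large $n$, a real $(n+1)$-dimensional space of pulses on which
\begin{equation}
\sup_{t>\tau}|W^{(1)}(t)|\ge e^{-Cn}\|u\|_\infty .
\label{glow}
\end{equation}
Lemma~\ref{lemBU} with $n=d+4$ gives $E_d\ge e^{-Cd}$ for large $d$. Since $E_d$ is nonincreasing, the bound holds for all $d\ge2$. This completes the proof of Theorem~\ref{th1}.

\section{Populations with global synaptic coupling}
\label{sec:net}
In the recurrent network of Ref.~\onlinecite{GPK}, the current for $t\ge0$ is $I=\eta_0+Jr+I_{\rm ext}(t)$. A model is closed in the same way, by $\widetilde I=\eta_0+(J/\pi)\re\widetilde W+I_{\rm ext}(t)$. The initial states are those of Sec.~\ref{sec:form}.

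\begin{corollary}
Let a model have error $E$. Consider solutions of the network and of the closed model whose currents stay within $M$ of $I_*$ on $[0,T]$.

\noindent(a) On $[0,T]$, however long, $\widetilde W$ is within $E$ of an exact solution of the network whose external current is changed by at most $|J|E/\pi$.

\noindent(b) For the unchanged external current, $|W(t)-\widetilde W(t)|\le Ce^{Ct}E$ on $[0,T]$. Here $C$ also depends on $J$, but not on the model.
\end{corollary}

\noindent\emph{Proof.} Let $W[\widetilde I]$ be the exact response to $\widetilde I$. Then $|W[\widetilde I]-\widetilde W|\le E$. It solves the network problem with the external current $I_{\rm ext}+(J/\pi)\re(\widetilde W-W[\widetilde I])$, which proves (a).

For (b), put $D(t)=\sup_{s\le t}|W[I](s)-W[\widetilde I](s)|$ and $\rho=\sup_{s\le t}|I(s)-\widetilde I(s)|$. Then $\rho\le|J|(D(t)+E)/\pi$. Consider the current $I+\zeta(\widetilde I-I)$, set to $I_*$ after time $t$. By Lemma~\ref{lemf}, for $\tau\le1$ the increment $W(s)-W(s-\tau)$ is holomorphic and $O(\tau^\gamma)$ for $\zeta$ within $c/\rho$ of $[0,1]$. Cauchy's estimate gives
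\[
D(t)\le D(t-\tau)+C\tau^\gamma|J|\,\big(D(t)+E\big).
\]
Choose $\tau$ with $C\tau^\gamma|J|\le1/2$. Then $D+E$ at most doubles in time $\tau$, and $D=0$ for $t\le0$. $\square$

\section{Discussion}
\label{sec:disc}
\paragraph{Generalization of pseudocumulants.}
For noninteger $\alpha$ and fixed $d$, the ratio $E_d/\sigma^\alpha$ stays bounded away from zero as $\sigma\to0$. So no finite system of the form~(\ref{model}) is exact to first order in the noise intensity for all admissible currents. In this sense the suggestion of Ref.~\onlinecite{GPK} is correct for every modification of pseudocumulants. The obstruction is dynamical and does not affect the time-independent formulas of that paper. The factor $(\alpha-1)(\alpha-2)$ in Eq.~(\ref{kappa}) shows why the integer values escape it.

Low dimensional modeling is nevertheless possible. To make the error at most $\delta\sigma^\alpha$, Eq.~(\ref{A}) needs $O(\ln^2(1/\delta))$ variables, uniformly in $\sigma^\alpha\le\eps_0$. It represents the fractional power at $k=0$ by exponentials on a geometric sequence of scales and uses no expansion in the noise.

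\paragraph{Limits of the results.}
The constants in the upper and lower bounds are not matched, and we have not tested the models numerically. The condition $\Delta>0$ is used in Eq.~(\ref{theta}), so homogeneous populations are not covered. The error is a worst-case one, and the lower bounds use brief pulses. For slowly varying currents fewer variables may suffice.

\section{Conclusion}
\label{sec:conc}
We have found the order of the minimal dimension of neural mass models for QIF populations with Cauchy heterogeneity of nonzero width and symmetric stable noise, driven from a time-independent state by bounded currents. At accuracy $\delta$, it is bounded for Cauchy noise, of order $\ln(1/\delta)$ for Gaussian noise, and of order $\ln^2(1/\delta)$ for all other values of $\alpha$. In the last case, the optimal order is attained by the MPR equation together with the linear system~(\ref{A}).

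\appendix
\section{Return to real wave numbers}
\label{app:real}
Let the current be admissible and $z=e^{-i\vartheta}$, $0<\vartheta\le\theta$. Put
\[
q=(\Delta-iI)zx+\eps(zx)^\alpha,\qquad g=f(zx,t)+\frac{i\,(zx)^{1+\alpha}e^{-x}}{\alpha(1+\alpha)} .
\]
Then $\dot g=-(i/z)xg''-qg+S$. The added term cancels the $x^\alpha$ term of the source. Hence $S$ is bounded in $H_0^1$, uniformly in $\vartheta$ and $t$.

We multiply the equation by $\bar g/x$ and by $-\bar g''$. On each ray, the bounds~(\ref{reg}) justify the integrations by parts. Dropping the nonpositive terms proportional to $\sin\vartheta$, we get
\begin{align*}
\tfrac12\tfrac{\dd}{\dd t}\|g\|_H^2&\le-\int\re q\,|g|^2\frac{\dd x}x+C\|g\|_H,\\
\tfrac12\tfrac{\dd}{\dd t}\|g'\|^2&\le-\int\re q\,|g'|^2\dd x+\int|q'||g||g'|\,\dd x+C\|g'\| .
\end{align*}
Here $|q'|\le C\re q/x$. By Hardy's inequality, the part $x\le1$ of the last integral is at most $C\|g'\|^2$. For $x\ge1$, its integrand is at most $\re q\,(|g'|^2+C|g|^2/x)$.

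For $t\le0$, $g$ is time-independent. It is bounded in $X$, because the form $e^{i\theta}a_z$ is coercive uniformly in $0\le\vartheta\le\theta$. We add a large multiple of the first inequality to the second and apply Gronwall's lemma. It follows that $f(zx,t)$ is bounded in $L^2(-T,T;X)$, uniformly in $\vartheta$, for every $T$. By the equation, its time derivative is bounded in $L^2(-T,T;X')$.

Along a sequence $\vartheta\to0$, both converge weakly. So $f(zx,t)$ converges weakly in $H$ for each $t$, and the limit solves Eq.~(\ref{f}) on the real axis. For $P>0$, the integral $z\int f(zx,t)e^{-Pzx}\dd x$ does not depend on $z$. It is therefore the Laplace transform of the limit.

The solution on the real axis is unique. For $t\le0$ this follows from the coercivity of $e^{i\theta}a_1$. For $t>0$ it follows from the energy identity and $\re a_1(t;g,g)\ge0$.

\section{Approximation by sums of exponentials}
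\label{app:exp}
We prove~(\ref{appr}). Let $h$ be holomorphic for $|\arg x|\le\theta/2$, $x\neq0$, with $|h|\le C|x|^\nu e^{-b|x|}$ and $0<b<1$. By~(\ref{reg}), this holds for $h=g$ with $\nu=1$ and for $h=\dot g$ with $\nu=\gamma$.

By rotation of the integration ray, the Laplace transform $G(p)$ of $h(x)/x$ extends to $|\arg(p+b/2)|\le\pi/2+\theta/4$, where $|G|\le C(1+|p|)^{-\nu}$. Inversion gives
\begin{equation}
h(x)=\frac1{2\pi i}\int_{\mathcal C}xe^{-wx}G(-w)\,\dd w .
\label{inv}
\end{equation}
The suitably oriented contour $\mathcal C$ consists of the rays $w=b/2+\rho e^{\pm i(\pi/2-\theta/4)}$, $\rho\ge0$. On it $\re w\ge c|w|\ge c$.

Put $B(p)=\prod_{j=1}^N(p-\lambda_j)/(p+\lambda_j)$, and let $R_w(x)$ have the Laplace transform
\[
\hat R_w(p)=\frac{B(w)B(p)}{p+w}.
\]
Its residue at $p=-w$ is $1$, and its other poles are the $-\lambda_j$. So $x(e^{-wx}-R_w)\in\mathcal V_N$. We define $\Pi h$ by replacing $e^{-wx}$ with $e^{-wx}-R_w$ in Eq.~(\ref{inv}). By Fubini's theorem, $\Pi$ commutes with integration in time.

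For real $\xi$, $|B(i\xi)|=1$. Since $\lambda_j\ge1$, logarithmic differentiation of $B$ gives, for $m=1,2$,
\[
|\hat R_w^{(m)}(i\xi)|\le\frac{CN^2|B(w)|}{(1+|\xi|)^m(|\xi|+|w|)} .
\]
By Plancherel's theorem, $\|xR_w\|+\|x^2R_w\|\le CN^2|B(w)|\,|w|^{-1}$ and $\|(xR_w)'\|\le CN^2|B(w)|\,|w|^{-1/2}$. These three norms control $\|xR_w\|_X$. Hardy's inequality gives $\|xR_w\|_{X'}\le2\|xR_w\|$. Consequently, the left-hand side of~(\ref{appr}) is at most
\[
CN^2\int_{\mathcal C}|B(w)|\,\big(|w|^{-3/2}+|w|^{-1-\gamma}\big)|\dd w| .
\]

Each factor of $B(w)$ has squared modulus $1-4\lambda_j\re w/|w+\lambda_j|^2$. On $\mathcal C$, this is at most $1$, and it is at most $1-c$ when $\lambda_j\asymp|w|$. For $|w|\le e^{\sqrt N}$ there are at least $c\sqrt N$ such factors, so $|B(w)|\le e^{-c\sqrt N}$. The remaining part of the integral is $O(e^{-c\sqrt N})$ because $|B|\le1$. This proves~(\ref{appr}).

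\section{Lower bound for the power-law kernel}
\label{app:ker}
We prove~(\ref{hank}). Put $\nu=3-\alpha>1$ and fix a real nonzero $\psi_0\in C_c^\infty(-1,0)$. Consider the space of functions
\[
\varphi(x)=x^{\nu/2-1}\psi(-\ln x),\qquad \psi(s)=\sum_{j=1}^nb_j\,\psi_0(\sqrt n\,s-j),\qquad b_j\in\mathbb R .
\]
The summands have disjoint supports in $(0,\sqrt n)$. Hence $\|\psi'\|\le C\sqrt n\,\|\psi\|$ and $\|\varphi\|_{C^4}\le e^{C\sqrt n}\|\psi\|$. A change of variables and Euler's beta integral give
\[
\int_0^1\varphi\,\mathcal T\varphi\,\dd x=\iint\frac{\psi(s)\psi(s')\,\dd s\,\dd s'}{[2\cosh\frac{s-s'}2]^\nu}
=\int_{-\infty}^{\infty}\frac{|\Gamma(\nu/2+i\xi)|^2}{\Gamma(\nu)}\,|\tilde\psi(\xi)|^2\,\frac{\dd\xi}{2\pi},
\]
where $\tilde\psi$ is the Fourier transform of $\psi$. By Stirling's formula, $|\Gamma(\nu/2+i\xi)|^2\ge ce^{-\pi|\xi|}$. By the bound on $\|\psi'\|$, at least half of $\int|\tilde\psi|^2$ comes from $|\xi|\le C\sqrt n$. Therefore
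\[
e^{-C\sqrt n}\|\varphi\|_{C^4}^2\le\int_0^1\varphi\,\mathcal T\varphi\,\dd x\le\|\varphi\|_{C^4}\sup_{0<x\le1}|\mathcal T\varphi|,
\]
which is~(\ref{hank}).

\section{Linear response for Gaussian noise}
\label{app:airy}
We prove~(\ref{glow}). For $\alpha=2$, $F_*''=(U_*^2+i\eps k)F_*$. The decay on the ray $k=z_0x$ forces $F_*$ to be a nonzero multiple of $\mathrm{Ai}(e^{i\pi/6}\eps^{1/3}k+\mathrm{const})$. For large $n$, put
\[
k=n^{2/3}\kappa,\qquad D=n^{-1}\partial_\kappa,\qquad a=n^{-2/3}U_*^2,\qquad
\Lambda=n^{-4/3}\mathcal L_*=-i\kappa(D^2-a-i\eps\kappa).
\]

We use the following standard properties of the Airy function.~\cite{Olver} The functions $F_*$ and $DF_*$ are bounded by $e^{Cn}$ on any fixed disc in $\kappa$, and by $Ce^{-cn|\kappa|^{3/2}}$ on our ray. The zeros of $\mathrm{Ai}$ and of $\mathrm{Ai}'$ are real. For either function, the $j$th zero has modulus $\asymp j^{2/3}$ and lies at a distance $\asymp j^{-1/3}$ from the next one. At this zero the other function has modulus at least $cj^{-1/6}$.

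For a polynomial, $\|\cdot\|_1$ denotes the sum of the moduli of its coefficients. Let $Q(s)=\sum_{j=0}^nq_js^j$ be real, with $\|Q\|_1=1$.

\subsection{Action of $\Lambda$}
For $m\ge1$, put $e_{2m}=\kappa^mF_*$ and $e_{2m+1}=\kappa^mDF_*$. Then
\begin{align*}
\Lambda e_{2m}&=-\frac{2im}n\,e_{2m+1}-\frac{im(m-1)}{n^2}\,e_{2m-2},\\
\Lambda e_{2m+1}&=\frac{(2m+1)\eps}n\,e_{2m+2}-\frac{2ima}n\,e_{2m}-\frac{im(m-1)}{n^2}\,e_{2m-1}.
\end{align*}
The last terms are absent for $m=1$. For $l=O(n)$, all coefficients of $\Lambda e_l$ are bounded, and the coefficient of $e_{l+1}$ has modulus $\asymp l/n$. Solving successively, we find $e_l=Q_l(\Lambda)e_2$, where $\deg Q_l=l-2$ and $\|Q_l\|_1\le(Cn)^l/l!\le e^{Cn}$ for $l\le n+2$. Expanding $Q$ in the $Q_l$, we obtain
\[
h\equiv Q(\Lambda)e_2=\mathcal A(\kappa)F_*+\mathcal B(\kappa)DF_*,\qquad e^{-Cn}\le\|\mathcal A\|_1+\|\mathcal B\|_1\le e^{Cn},
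\]
with polynomials $\mathcal A$ and $\mathcal B$ of degree at most $n$ that vanish at $0$.

\subsection{Taylor coefficients}
The zeros of $F_*$ with numbers $n,\dots,2n$ lie on a line, in a fixed disc $|\kappa|\le\rho$, with spacing at least $c/n$. At these points $h=\mathcal B\,DF_*$ and $|DF_*|\ge c/n$. The denominators in Lagrange's interpolation formula are at least $(c/n)^nj!(n-j)!\ge e^{-Cn}$. Hence $\|\mathcal B\|_1\le e^{Cn}\max_{|\kappa|\le\rho}|h|$. The zeros of $DF_*$ give the same bound for $\mathcal A$. Thus
\[
\max_{|\kappa|\le\rho}|h|\ge e^{-Cn},\qquad \max_{|\kappa|\le2\rho}|h|\le e^{Cn}.
\]
Write $h=\sum_{m\ge1}h_m\kappa^m$. By Cauchy's estimates, the terms with $m>Ln$ contribute at most $2^{-Ln}e^{Cn}$ on the smaller disc. So, for a sufficiently large fixed integer $L$, one has $\max_{m\le Ln}|h_m|\ge e^{-Cn}$.

For every entire function $h$ with $h(0)=0$, the Taylor coefficients satisfy
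\[
(\Lambda h)_m=-\frac{im(m+1)}{n^2}\,h_{m+1}+ia\,h_{m-1}-\eps h_{m-2}.
\]
By induction, $h_m=(R_m(\Lambda)h)_1$ with polynomials $R_m$ of degree $m-1$ and $\|R_m\|_1\le\max_j(Cn)^{2j}/j!^2\le e^{Cn}$. Consequently,
\begin{equation}
\max_{0\le l\le Ln}\Big|\sum_{j=0}^nq_j\,(\Lambda^{l+j}e_2)_1\Big|\ge e^{-Cn}.
\label{H1}
\end{equation}

\subsection{The response kernel}
Let $e^{s\Lambda}$ be the contraction semigroup in $H$ defined by the form on our ray. For $g$ in the domain of $\mathcal L_*^2$, coercivity bounds $\|g\|_X$ and $\|\mathcal L_*g\|_X$ by $C\sum_{j=0}^2\|\mathcal L_*^jg\|_H$. Every $\phi\in X$ obeys $|\phi(x)|\le x^{1/2}\|\phi\|_X$. The expression for $\mathcal L_*$ then shows that $g''=O(x^{-1/2})$ near $0$. It follows that
\[
|g'(0)|\le C\sum_{j=0}^2\|\mathcal L_*^jg\|_H .
\]
All $e_l$ belong to the domains of all powers of $\Lambda$, and $\|e_l\|_H\le e^{Cn}$ for $l=O(n)$. Put $m=(L+2)n$. The function $K(s)=\partial_\kappa(e^{s\Lambda}e_2)|_{\kappa=0}$ is therefore smooth for $s\ge0$, and
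\begin{equation}
K^{(j)}(0)=(\Lambda^je_2)_1,\qquad |K^{(j)}(s)|\le e^{Cn}\quad\text{for }j\le m+1 .
\label{H2}
\end{equation}
By Eq.~(\ref{lin}), $W^{(1)}(t)=-i\int_0^tK\big(n^{4/3}(t-s)\big)u(s)\,\dd s$.

\subsection{Choice of the pulses}
Let $0<b<1$, $T=bn$, and $\tau=n^{-4/3}T$. The constants below do not depend on $b$. Put $u(\tau-\tau x)=\varphi(x)$ for $0\le x\le1$, where $\varphi$ is the polynomial of degree at most $m$ with
\[
\int_0^1\varphi(x)\,\frac{(Tx)^j}{j!}\,\dd x=
\begin{cases}q_j,&0\le j\le n,\\ 0,&n<j\le m.\end{cases}
\]
The shifted Legendre polynomials of degree at most $m$ have coefficients bounded by $e^{Cm}$. Hence $\|u\|_\infty\le e^{Cn}b^{-n}$. For the same reason, the coefficients of any polynomial of degree at most $m$ are bounded by $e^{Cm}$ times its maximum on $[0,1]$.

We have
\[
\frac i\tau\,W^{(1)}(\tau+\tau x)=\int_0^1K\big(T(x+x')\big)\varphi(x')\,\dd x' .
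\]
Replace $K$ with its Taylor polynomial of degree $m$. By~(\ref{H2}), for $0<x\le1$ the error is at most
\[
e^{Cn}\,\frac{(2T)^{m+1}}{(m+1)!}\,\|u\|_\infty\le e^{Cn}b^{(L+1)n}.
\]
The main term is a polynomial in $x$ of degree at most $m$. For $l\le Ln$, its coefficient of $x^l$ equals $(T^l/l!)\sum_jq_jK^{(l+j)}(0)$, and $T^l/l!\ge(b/L)^{Ln}$. By~(\ref{H1}), one of these coefficients has modulus at least $e^{-Cn}b^{Ln}$. Therefore
\[
\sup_{t>\tau}|W^{(1)}(t)|\ge\tau\,b^{Ln}\big(e^{-Cn}-e^{Cn}b^n\big).
\]
We fix $b$ so small that the first term in the bracket dominates. The map $Q\mapsto u$ is linear and injective, so~(\ref{glow}) holds on a real space of dimension $n+1$.

\end{document}
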